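# Cutting What Matters: Approximation for Graph Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph clustering with outliers, we may discard $m$ vertices of an edge-weighted graph before partitioning the rest. For center-based objectives, Agrawal, Inamdar, Saurabh and Xue showed that outliers can be eliminated in fixed-parameter tractable (FPT) time at a loss of $1+\epsilon$. We prove this for Multiway Cut with any number of terminals. Every $\beta$-approximation for the outlier-free problem yields a $(1+\epsilon)\beta$-approximation with $m$ outliers, with overhead $2^{O(m^3/\epsilon^2)}$ times a polynomial. We also give an $O(\log n)$-approximation, FPT in $m$, for Multicut and weighted Correlation Clustering with outliers. This matches the best known outlier-free ratio up to a constant factor. Our algorithms never exceed the outlier budget, and the number of cut edges is unrestricted.

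## 1 Introduction

Clustering objectives come in two main forms. Center-based objectives, such as $k$-Median, charge each point for its distance to a center. Graph objectives charge for pairs of points that the partition treats wrongly. In Multiway Cut, we delete edges of minimum weight to separate $k$ given terminals from one another. In Multicut, we separate given pairs of vertices. In Correlation Clustering, each edge is positive or negative, and we pay for positive edges between clusters and negative edges within clusters.

A few corrupted points can dominate any of these objectives, so it is natural to let the algorithm discard $m$ *outliers*. Trying all choices takes $n^{O(m)}$ time. Agrawal, Inamdar, Saurabh and Xue [1] showed that for $k$-Median and $k$-Means, $f(k,m,\epsilon)\cdot n^{O(1)}$ outlier-free instances suffice to preserve the optimum up to $1+\epsilon$. In FPT time, outliers therefore do not affect the achievable ratio.

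Does the same hold for graph objectives? The proof in [1] relies on a small sample of points that preserves the cost of every solution, and cut problems offer no such sample. Moreover, deciding whether the optimum is zero is the vertex version of the cut problem, which is NP-hard already for three terminals [10]. Hence no finite ratio is possible in polynomial time unless P = NP.

**Our Results.** We give randomized algorithms with the following guarantees. Their only parameters are $m$ and, where it appears, $\epsilon$.

- An approximation-preserving reduction from Multiway Cut with outliers to Multiway Cut on induced subgraphs (Theorem 1). It gives ratio $1.2787+\epsilon$ in general graphs by [6], and an approximation scheme in planar graphs by [4].
- An $O(\log n)$-approximation for Multicut and Correlation Clustering with outliers in arbitrary weighted graphs (Theorem 2). The case $m=0$ is the classical guarantee of [11, 15]. The case of optimum zero is the fixed-parameter tractability of Vertex Multicut [5, 21].
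- An $O(\sqrt{\log n})$-approximation for Correlation Clustering with two clusters and outliers, and an approximation-preserving reduction for complete unweighted graphs (Section 5).

**Our Techniques.** For Multiway Cut, we find one outlier at a time. We cannot hope to recover the outliers of a fixed optimum, since a long, narrow part of the graph may offer $\Omega(n)$ equally good choices. Instead, we push the boundary of a cluster outwards until it reaches a vertex that we can name. This is the idea behind important separators [20]. However, their number is bounded only when the whole cut is small, and our cuts may contain arbitrarily many edges.

Lemma 2 replaces this bound. It is a pushing lemma that is exact in the number of outliers and approximate in the edge weight. It uses random flow paths, together with a logarithmic potential that lets us sample a vertex from an unknown cluster (Lemma 1).

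For Multicut, pushing is invalid, because a larger cluster may contain a forbidden pair. The difficulty lies in outliers that are shared by several clusters but must be counted once. For each of them, we sample a subgraph that avoids the optimal edge cut and keeps that outlier essential. Flow augmentation [16] then arranges its possible positions in a chain, and the remaining problem becomes a 2-CNF formula.

**Related Work.** The reduction of [1] has been made faster [25] and extended to constrained center-based problems [9]. Devvrit, Krishnaswamy and Rajaraman [12] studied Correlation Clustering with outliers. Their polynomial-time algorithms exceed the outlier budget by a constant factor on complete graphs and by a polylogarithmic factor on general graphs. With two terminals, our problem is a form of flow interdiction [8], whose exact version is W[1]-hard in $m$ [13]. Thus the loss of $1+\epsilon$ in Theorem 1 is unlikely to be avoidable.

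Technically, the closest work is that of Kratsch, Li, Marx, Pilipczuk and Wahlström [18] on cuts with several budgets, *all* of which are parameters. We borrow their idea of making progress by declaring arcs uncuttable. Lemma 1 can be viewed as a fractional relative of the anti-isolation lemma (see [23]). Our final step for Multicut builds on the 2-CNF encodings in [17, 21] and on the pair cuts of [19]. We know of no earlier algorithm, FPT in $m$, that respects the outlier budget and achieves a constant ratio for Multiway Cut or a polylogarithmic ratio for Multicut.

## 2 Preliminaries

**Cut problems with outliers.** An instance $\mathcal I$, of encoding length $|\mathcal I|$, contains an undirected $n$-vertex graph $G=(V,E)$ with positive integer edge weights $w$, a set $U\subseteq V$ of *eligible* vertices, and an integer $m\ge1$. A solution is a pair $(Z,D)$ with $Z\subseteq U$, $|Z|\le m$ and $D\subseteq E$. Its cost is $w(D)$.

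In Multiway Cut, we are given terminals $t_1,\dots,t_k\notin U$, no two of which may be connected in $G-Z-D$. In Multicut, no given pair may be connected in $G-Z-D$. We write $\mathsf{OPT}_j(G)$ for the optimum with at most $j$ outliers, and $\mathsf{OPT}=\mathsf{OPT}_m(G)$. Outlier edges can be modeled by eligible subdivision vertices.

**Randomization.** To *guess* is to choose uniformly at random. A run is abandoned if a step is impossible or its output is infeasible. Independent repetitions amplify the success probability. By trying powers of two, we may assume that we know $L$ with $\mathsf{OPT}\le L\le2\,\mathsf{OPT}$. If $\mathsf{OPT}=0$, we take $L>0$ small enough that our cost bounds are below $1$, which forces cost $0$.

A *random path* of a flow is drawn from a path decomposition, with probability proportional to its value. If the flow has value $\phi$, this path meets a fixed arc set of capacity $c$ with probability at most $c/\phi$.

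**Networks.** A *network* is a digraph with a source $s$, a sink $t$, and three kinds of arcs: *rigid* arcs, *heavy* arcs, and *light* arcs with finite capacities. A *cut* is a node set $S$ with $s\in S$ and $t\notin S$ that no rigid arc leaves. Let $h(S)$ be the number of heavy arcs leaving $S$, and let $\ell(S)$ be the capacity of the light arcs leaving $S$. Cuts are closed under union and intersection, and both functions are submodular.

Let $\lambda$ be the minimum of $h$ over all cuts. A cut $R$ is *tight* if $h(R)=\lambda$. Let $\kappa$ be the minimum of $\ell$ over tight cuts.

Take an acyclic integral maximum flow in which heavy arcs have capacity $1$, rigid arcs have infinite capacity, and light arcs are ignored. We call it the *heavy flow*. The *residual network* consists of the residual arcs of this flow, each given infinite capacity, and the light arcs. Its finite $s$–$t$ cuts are exactly the tight cuts [22]. Thus its maximum flow has value $\kappa$, and we can minimize $\ell$ over the tight cuts containing a given set in polynomial time.

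To *harden* an $s$–$y$ path of the residual network, we add a rigid copy of each of its light arcs and a rigid arc $y\to t$.

**Observation 1.** *Let $S$ be a cut. If $y\notin S$ and no light arc of the path leaves $S$, then hardening keeps $S$ a cut and increases $\lambda$.*

*Proof.* No new arc leaves $S$. A formerly tight cut that remained a cut would contain the entire path, and hence $t$. ∎

**The split digraph.** The split digraph of $G$ has nodes $v^-,v^+$ for each vertex $v$. The arc $v^-\to v^+$ is heavy if $v\in U$, and rigid otherwise. Each edge $uv$ gives light arcs $u^+\to v^-$ and $v^+\to u^-$ of capacity $w(uv)$.

## 3 Multiway Cut with Outliers

**Theorem 1.** *Given an instance of Multiway Cut with $m$ outliers and $\epsilon\in(0,1]$, one can compute, in randomized time $2^{O(m^3/\epsilon^2)}|\mathcal I|^{O(1)}$, a list of sets $Z\subseteq U$ of size at most $m$. With high probability, some set in the list satisfies*
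$$\mathsf{OPT}_0(G-Z)\le(1+\epsilon)\,\mathsf{OPT}_m(G).$$

Running an outlier-free algorithm on every $G-Z$ gives the following.

**Corollary 1.** *Suppose Multiway Cut has a $\beta$-approximation with running time $T$ on a graph class closed under vertex deletion. Then, on this class, the problem with $m$ outliers has a $(1+\epsilon)\beta$-approximation with running time $2^{O(m^3/\epsilon^2)}|\mathcal I|^{O(1)}\cdot T$.*

Conversely, an FPT algorithm runs in polynomial time when there are no outliers. So the infimum of the ratios achievable in randomized FPT time with outliers equals the infimum achievable in randomized polynomial time without them.

We begin the proof by showing how to sample a node from an unknown set.

**Lemma 1.** *Consider a digraph with finite capacities $c$, a node $s$, a node set $X\not\ni s$, and numbers $\rho,K>0$. Call a set $S\ni s$ rich if the arcs leaving it have capacity at most $K\rho$, and the subgraph induced by $S$ carries a flow of value $\rho$ from $s$ to $X\cap S$. If a rich set exists, then one can compute in polynomial time a distribution $\pi$ on $X$ such that $\pi(X\cap S)\ge e^{-K}$ for every rich $S$.*

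*Proof.* Let $\mathcal P$ be the set of node vectors $x$ with entries in $[0,1]$ such that

- $x_s=1$ and $\sum_{uv}c_{uv}(x_u-x_v)_+\le K\rho$, and
- some $s$–$X$ flow $f$ of value $\rho$ satisfies $f_{uv}\le c_{uv}x_v$ on every arc.

This polytope is described by a linear program of polynomial size. It contains the indicator vector of every rich set.

Fix $x\in\mathcal P$ with its flow $f$, and let $\tau=\max_{v\in X}x_v$. All nodes on flow paths have positive $x$-value. Along each flow path, the terms $\ln(x_u/x_v)$ sum to at least $\ln(1/\tau)$. Using $\ln a\le a-1$, we obtain
$$\rho\ln\frac1\tau\le\sum_{f_{uv}>0}f_{uv}\Big(\ln\frac{x_u}{x_v}\Big)_+\le\sum_{uv}c_{uv}(x_u-x_v)_+\le K\rho.$$
Thus $\tau\ge e^{-K}$.

Now minimize $\tau$ subject to $x\in\mathcal P$ and $x_v\le\tau$ for all $v\in X$. The optimal dual multipliers of the latter constraints form a distribution $\pi$ with $\sum_v\pi_vx_v\ge e^{-K}$ throughout $\mathcal P$. ∎

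Next we prove the pushing lemma.

**Lemma 2.** *There is a randomized algorithm that, given a network, a number $\rho>0$ and integers $K\ge m\ge1$, outputs a heavy arc in time polynomial in $K$ and the input size. Suppose that $S$ is a cut with $h(S)\le m$ and $\ell(S)\le K\rho$, and that:*

(a) *with heavy and rigid arcs uncapacitated, there is a flow of value $\rho$ inside $S$ from $s$ to the tails of the heavy arcs leaving $S$;*

(b) *every cut $S'\supseteq S$ with $h(S')<h(S)$ has $\ell(S')>\ell(S)+\rho$.*

*Then, with probability $2^{-O(K^2)}$, the output arc leaves a cut $S'\supseteq S$ with $h(S')\le h(S)$ and $\ell(S')\le\ell(S)+\rho$.*

*Proof.* The algorithm adds rigid arcs in rounds. As long as $S$ remains a cut, (a) and (b) continue to hold. Every cut of the modified network is an original cut with the same values of $h$ and $\ell$.

Call a tight cut $R$ *cheap* if $\ell(R)\le\kappa+\rho/2$. Call a node *expensive* if it belongs to no cheap cut. We use two operations.

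*Anchoring* an expensive node $x$ adds the rigid arc $s\to x$. It succeeds if $x\in S$. In that case, either $\lambda$ increases, or $\lambda$ is unchanged and $\kappa$ increases by more than $\rho/2$.

*Probing* applies to a set $R$ that is a tight cut or the whole node set. We draw a random path of a maximum flow in the residual network, and harden its longest prefix inside $R$. The probe succeeds if no light arc of the path leaves $S\cap R$. This has probability at least $1-\ell(S\cap R)/\kappa$. On success, no light arc of the prefix leaves $S$. Its last node is either $t$ or the tail of a light arc of the path leaving $R$, so this node is outside $S$. By Observation 1, $\lambda$ increases.

If $\kappa\ge2K\rho$, probing the whole node set succeeds with probability at least $1/2$. Assume from now on that $\kappa<2K\rho$.

Call a cheap cut $R$ *large* if $\ell(S\cup R)>\ell(S)+\rho$. For such a cut, submodularity gives
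$$\ell(S\cap R)<\ell(R)-\rho\le\kappa-\rho/2.$$
Hence probing a large cut succeeds with probability at least $1/(4K)$. There are three cases.

*Case 1: $\lambda\ge1$.* Take a path $P$ of the heavy flow. Its reversed arcs are residual, so every tight cut meets $P$ in a prefix. Compute a cheap cut $R$ with the longest such prefix, and let $x\to y$ be the arc of $P$ leaving $R$. This arc is heavy, and $y$ is expensive.

If $y\in S$, anchor $y$. If $y\notin S$ and $R$ is large, probe $R$. Otherwise, output $x\to y$. This arc leaves $S'=S\cup R$, which satisfies $\ell(S')\le\ell(S)+\rho$ and
$$h(S')\le h(S)+h(R)-h(S\cap R)\le h(S).$$

*Case 2: $\lambda=0$, and all heavy arcs leaving $S$ have expensive tails.* Give heavy and rigid arcs capacity $\rho$, and let $X$ be the set of expensive nodes. The flow in (a) can be taken acyclic, so it respects these capacities. The arcs leaving $S$ have capacity at most $(K+m)\rho\le2K\rho$. By Lemma 1, we can anchor successfully with probability at least $e^{-2K}$.

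*Case 3: $\lambda=0$, and some cheap cut $R_0$ contains the tail of a heavy arc leaving $S$.* Every cheap cut $R$ containing such a tail is large. Indeed, no heavy arc leaves $R$, so $h(S\cup R)<h(S)$, and (b) applies.

We do not know $R_0$, but we can find another large cut. Draw a random path $P$ of a maximum flow in the residual network. With probability at least $1/(4K)$, no light arc of $P$ leaves $S\cap R_0$. As above, the longest prefix of $P$ inside $R_0$ then ends outside $S$, and leaves $S$ through an arc that is not light. Since the heavy flow is zero, this arc is heavy. Now compute a cheap cut $R$ containing the longest possible prefix of $P$. It contains the tail of that heavy arc, so it is large. Probe $R$.

In each round, the algorithm guesses which of these constantly many actions applies. In a successful run, $\lambda\le m$, and there are at most $4K$ anchorings for each value of $\lambda$. Thus there are $O(mK)$ rounds, at most $m$ probes, at most $4K$ uses of Case 2, and at most one use of Case 3. We stop any run that exceeds these bounds. The success probability is at least
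$$2^{-O(mK)}\cdot e^{-8K^2}\cdot(4K)^{-m-1}=2^{-O(K^2)}.\qquad∎$$

To use Lemma 2, we must choose a cluster. There may be many terminals, and an outlier may be only weakly connected to each. We therefore sample both a terminal and a scale suited to it.

**Lemma 3.** *Let $B\ge j\ge1$ be integers and let $\Delta>0$. Suppose that $\mathsf{OPT}_j(G)\le B\Delta$ and $\mathsf{OPT}_{j-1}(G)>\mathsf{OPT}_j(G)+\Delta$. In time polynomial in $B$ and $|\mathcal I|$, we can sample $z\in U$ such that, with probability $2^{-O(B^2)}$,*
$$\mathsf{OPT}_{j-1}(G-z)\le\mathsf{OPT}_j(G)+\Delta.$$

*Proof.* Fix an optimal solution $(Z,D)$ for budget $j$. By the second assumption, $Z\ne\emptyset$. Let $V_i$ be the component of $t_i$ in $G-Z-D$. Let $Z_i$ be the set of its neighbors in $Z$, and let $D_i\subseteq D$ be the set of edges from $V_i$ to $V\setminus(V_i\cup Z)$. Writing $\ell_i=w(D_i)$, we have $\sum_i\ell_i\le2B\Delta$.

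Let $N_i$ be the split digraph with source $t_i^-$, a new sink $t$, and rigid arcs $t_{i'}^+\to t$ for all $i'\ne i$. The set
$$S_i=\{v^-,v^+:v\in V_i\}\cup\{z^-:z\in Z_i\}$$
is a cut of $N_i$, with $h(S_i)=|Z_i|$ and $\ell(S_i)=\ell_i$.

**Claim 1.** *Let $S'\supseteq S_i$ be a cut of $N_i$. Replacing $Z_i$ and $D_i$ by the vertices and edges whose arcs leave $S'$ keeps all terminals separated.*

*Proof.* A surviving path between two terminals must meet $Z_i\cup D_i$. It therefore contains a vertex $v$ with $v^-\in S_i$. Follow it from $v$ to an end other than $t_i$. The corresponding path of $N_i$ extends to $t$, so it leaves $S'$ through the arc of a deleted vertex or edge. This is a contradiction. ∎

Consequently, $S_i$ satisfies condition (b) of Lemma 2 for every $\rho\le\Delta$.

Let $r_i$ be the maximum flow from $t_i$ to $Z_i$ in $G[V_i\cup Z_i]$. Condition (a) holds for every $\rho\le r_i$. Let $c_i$ be the smaller of $\Delta$ and the minimum weight of an edge cut separating $t_i$ from all other terminals in $G$. The numbers $c_i$ are computable. Put $b_i=\min\{r_i,c_i\}$ and $b=\sum_ib_i$.

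**Claim 2.** *We have $c_i\le b_i+\ell_i$ for every $i$, and $b\ge\Delta$.*

*Proof.* A minimum $t_i$–$Z_i$ cut in $G[V_i\cup Z_i]$, together with $D_i$, isolates $t_i$. This gives the first inequality.

For the second, fix $z\in Z$, and let $a_i$ be the maximum $t_i$–$z$ flow in $G[V_i\cup\{z\}]$. For any $i$, we can restore $z$ and cut it off from all terminals except $t_i$, at extra cost at most $\sum_{i'\ne i}a_{i'}$. This sum therefore exceeds $\Delta$. Joining the flows at $z$ shows that $c_i\ge\min\{a_i,\Delta\}$. Since also $r_i\ge a_i$, we get $b\ge\sum_i\min\{a_i,\Delta\}\ge\Delta$. ∎

Call $i$ *good* if $b_i>0$ and $\ell_i\le4Bb_i$. The other indices contribute at most $\Delta/2\le b/2$ to $b$. Moreover, $\sum_ic_i\le b+2B\Delta\le3Bb$. Hence an index sampled proportionally to $c_i$ is good with probability at least $1/(6B)$.

For a good index, $b_i\le c_i\le5Bb_i$. Guess the integer $\lceil c_i/b_i\rceil$, and set $\rho=c_i/\lceil c_i/b_i\rceil$. Then $b_i/2\le\rho\le b_i$, so (a) and (b) hold and $\ell(S_i)\le8B\rho$. Apply Lemma 2 with $K=8B$, and return the vertex $z$ of the output arc. On success, Claim 1 gives a solution with at most $j$ outliers, including $z$, of cost at most $\mathsf{OPT}_j(G)+\Delta$. ∎

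*Proof of Theorem 1.* Set $\Delta=\epsilon L/(2m)$ and $B=\lceil2m/\epsilon\rceil+m$. Start with $G_m=G$. For $j=m,\dots,1$, guess whether
$$\mathsf{OPT}_{j-1}(G_j)\le\mathsf{OPT}_j(G_j)+\Delta.$$
If so, put $G_{j-1}=G_j$. Otherwise, obtain $G_{j-1}$ by deleting the vertex returned by Lemma 3.

In a successful run, $\mathsf{OPT}_j(G_j)\le\mathsf{OPT}+(m-j)\Delta\le B\Delta$ throughout. In particular, $\mathsf{OPT}_0(G_0)\le(1+\epsilon)\mathsf{OPT}$. A run succeeds with probability $2^{-O(mB^2)}=2^{-O(m^3/\epsilon^2)}$, and repetition gives the list. ∎

## 4 Multicut and Correlation Clustering with Outliers

**Theorem 2.** *Multicut and weighted Correlation Clustering with $m$ outliers have randomized $O(\log n)$-approximation algorithms with running time $2^{2^{\mathrm{poly}(m)}}|\mathcal I|^{O(1)}$. The constant in the ratio does not depend on $m$.*

It suffices to treat Multicut. Following [11], replace each negative edge $uv$ by an edge of the same weight from $u$ to a new ineligible vertex $x_{uv}$, and require the pair $\{x_{uv},v\}$ to be separated. This reduction preserves the optimum after the deletion of any set $Z\subseteq U$.

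We use three known results. The first follows from the flow sparsifiers of [14], by routing the edges of the sparsifier in the original graph.

**Proposition 1 ([14]).** *There is $Q=O(\log n/\log\log n)$ with the following property. Given a weighted graph on at most $n$ vertices and a vertex set $X$, one can compute in polynomial time a weighted family of paths with both ends in $X$, such that each edge $e$ has load at most $Qw(e)$. For every $A\subseteq X$, the paths with exactly one end in $A$ have total weight at least the maximum flow from $A$ to $X\setminus A$.*

**Proposition 2 ([3]).** *Given a digraph, a node $s$ and an integer $m$, one can compute, in time $2^m$ times a polynomial, a subgraph with in-degrees at most $2^m$ that preserves reachability from $s$ under any set of at most $m$ arc failures.*

**Proposition 3 (flow augmentation for star cuts [16]).** *A randomized polynomial-time algorithm takes a digraph with capacities in $\{1,\infty\}$, nodes $s,t$ and an integer $m$. It adds infinite-capacity arcs and returns the paths of a maximum $s$–$t$ flow in the enlarged digraph.*

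*Let $C$ be a set of at most $m$ unit arcs, and let $R$ be the set reachable from $s$ in the original digraph without $C$. Suppose that $t\notin R$ and that every arc of $C$ leaves $R$. With probability $2^{-\mathrm{poly}(m)}$, no added arc leaves $R$, every returned path contains exactly one arc of $C$, and every arc of $C$ whose head reaches $t$ without using $C$ lies on a returned path.*

### 4.1 Reducing to Few Terminals

**Lemma 4.** *In expected polynomial time, we can find $D_0\subseteq E$ and $W\subseteq V$, with $w(D_0)=O(L\log n)$ and $|W|=O(m^3)$, such that every path between a given pair in $G-D_0$ meets $W$.*

*Proof.* Call vertices and edges *elements*. By linear programming, find lengths $x\ge0$ with $\sum_vx_v\le m$ and $\sum_ew(e)x_e\le L$, such that the elements of every path between a pair have total length at least $1$. Let $d(u,a)$ be the least total length of the elements preceding $a$ on a path from $u$ to $a$.

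Start with $W=V$ and $D_0=\emptyset$, and apply the rounding of [7] as follows. Choose $r\in[0,1/2)$ uniformly and order $W$ randomly. Select an element $a$ if the first $u\in W$ with $d(u,a)\le r$ exists and satisfies $r<d(u,a)+x_a$. The $j$-th closest vertex of $W$ selects $a$ with probability at most $2x_a/j$. Thus $a$ is selected with probability $O(x_a\log|W|)$.

Suppose a path $P$ between a pair in $G-D_0$ has no selected element. Since $P$ meets $W$, there is a first $u\in W$ with $d(u,a)\le r$ for some element $a$ of $P$. Every such element satisfies $d(u,a)+x_a\le r$, so this property spreads along all of $P$. The ends of $P$ are then joined through $u$ by a walk of length at most $2r<1$, a contradiction.

Repeat the experiment until it selects $O(m\log|W|)$ vertices and edges of weight $O(L\log|W|)$. Add the edges to $D_0$, and replace $W$ by the selected vertices. While $|W|$ exceeds a sufficiently large multiple of $m^3$, this at least halves $\log|W|$. The added weights therefore sum to $O(L\log n)$. ∎

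### 4.2 Locating a Shared Outlier

Put $\rho=64QL$. The next lemma finds a connection that survives an unknown set of vertex failures and uses no edge of an unknown light set.

**Lemma 5.** *Given $G,s,t,m$ and $L$, one can sample a subgraph $H$ in time $2^{O(m)}|\mathcal I|^{O(1)}$ with the following guarantee. Let $Y\subseteq V\setminus\{s,t\}$ have size at most $m$, and let $D\subseteq E$ have weight at most $L$. If $G-Y$ carries an $s$–$t$ flow of value $\rho$, then with probability $2^{-2^{O(m)}}$, the graph $H$ avoids $D$, and $s,t$ are connected in $H-Y$.*

*Proof.* Start with the vertices $s,t$ and no edges, and perform $2^m$ phases.

Each phase begins by pruning $H$. Apply Proposition 2 to its split digraph from $s^-$, and then to the reverse of the result from $t^+$. Keep the edges with a surviving arc, and discard components containing neither $s$ nor $t$. The pruned graph has maximum degree at most $2^{m+1}$. It has the same $s$–$t$ vertex separators of size at most $m$ as before. Let $X$ be its vertex set.

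The phase continues with $N=2+m2^{m+1}$ trials. In each trial, choose $X'\subseteq X$ uniformly, and apply Proposition 1 to $G-(X\setminus X')$ and $X'$. Add each path of weight $p$ to $H$ independently with probability $\min\{1,8p/\rho\}$. For every choice of $X'$, the trial adds an edge of $D$ with probability at most $8QL/\rho=1/8$.

Let $Y_0=Y\cap X$. Removing $Y_0$ from the pruned graph leaves at most $N$ components. Before a trial, let $A$ be the set of vertices of $X$ connected to $s$ in the current graph $H-Y_0$. It is a union of these components.

Suppose $t\notin A$. Each path of the promised flow has a subpath from $A$ to $X\setminus(A\cup Y_0)$ with no inner vertex in $X$. Fix one such subpath for each flow path. With probability at least $2^{-m}$, the set $X'$ avoids $Y_0$. Independently of this event, each subpath has both ends in $X'$ with probability $1/4$. So subpaths of total value at least $\rho/8$ survive with probability at least $1/7$.

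Given both events, the trial adds a path from $A$ to $X'\setminus A$ with probability at least $1-1/e$. This path avoids $Y_0$, so $A$ gains a component. As $1-1/e-1/8>1/2$, the trial enlarges $A$ and avoids $D$ with probability at least $2^{-m}/14$. If $t\in A$, we only require that it avoid $D$.

After $N$ successful trials, $Y_0$ does not separate $s$ from $t$. Thus, if $Y$ is a separator at the start of a phase, then one of its subsets ceases to be a separator during that phase. No step creates a separator of size at most $m$. After $2^m$ successful phases, $Y$ is therefore not a separator. ∎

**Lemma 6.** *Given a graph $H$, ineligible vertices $s,t$ and an integer $m$, one can sample in polynomial time a sequence of distinct eligible vertices with the following guarantee. Suppose that $Z\subseteq U$ has size at most $m$ and separates $s$ from $t$ in $H$, but $Z\setminus\{z\}$ does not. With probability $2^{-\mathrm{poly}(m)}$, the sequence contains $z$, all earlier vertices lie in the component of $s$ in $H-Z$, and all later vertices lie in the component of $t$.*

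We call such a sequence a *chain* for $z$.

*Proof.* Apply Proposition 3 to the split digraph, from $s^-$ to $t^+$, with unit heavy arcs and all other arcs infinite. In the analysis, let $C$ consist of the arcs of those vertices of $Z$ that are adjacent to the component of $s$. Some $s$–$t$ path meets $Z$ only in $z$. Hence, on success, the arc of $z$ lies on one of at most $m$ returned paths.

Guess that path, and let $\sigma$ list the vertices of its heavy arcs in order. All predecessors of $z$ in $\sigma$ lie in the component of $s$. Exchanging $s$ and $t$ gives a sequence $\sigma'$ in which all predecessors of $z$ lie in the component of $t$.

Keep each vertex that occurs in both sequences, unless another vertex precedes it in both. The two components are disjoint, so $z$ is kept. The kept vertices occur in opposite orders in $\sigma$ and $\sigma'$. Listing them in the order of $\sigma$ gives a chain. ∎

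### 4.3 Formulas with an Exact Budget

Consider a 2-CNF formula whose clauses are rigid, heavy, or light with a weight. An *$(m,L)$-assignment* violates no rigid clause, at most $m$ heavy clauses, and light clauses of total weight at most $L$.

**Lemma 7.** *Suppose a formula has an $(m,L)$-assignment, where $L>0$. Given $m$, $L$ and an $(m_0,L_0)$-assignment, we can find an $(m,L_0+4L)$-assignment in polynomial time with probability $2^{-O(m+m_0)}$.*

*Proof.* Negate variables so that the given assignment is all false. Discard the light clauses that it violates, paying at most $L_0$. For the heavy clauses that it violates, guess the values of their variables in the promised assignment. Fix these values by rigid unit clauses, discard those heavy clauses, and reduce the budget by the number of them that the guess violates.

Apart from rigid positive unit clauses, every remaining clause has the form $x\to y$ or $\neg x\vee\neg y$, where $x=y$ is allowed. Replace each non-rigid clause $\neg x\vee\neg y$ by an implication $x\to x'$ of the same kind and weight, and a rigid clause $\neg x'\vee\neg y$. Here $x'$ is a new variable.

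Form a network on the variables and two new nodes $s,t$. Implications become arcs, and a positive unit clause $x$ becomes a rigid arc $s\to x$. Each clause $\neg x\vee\neg y$ becomes a *forbidden pair* $\{x,y\}$. We also forbid $\{t,t\}$. The promised assignment gives a cut $S$ that contains no forbidden pair, meets the remaining heavy budget, and has $\ell(S)\le L$.

Take the residual network and a reversed copy, whose nodes we denote by $\bar v$. For each forbidden pair $\{x,y\}$, add infinite arcs $x\to\bar y$ and $y\to\bar x$.

Suppose there is an $s$–$\bar s$ cut of capacity at most $4L$. Let $R_1$ contain the nodes $v$ on its source side, and let $R_2$ contain the nodes $v$ with $\bar v$ on its sink side. Then $R=R_1\cap R_2$ contains $s$, contains no forbidden pair, and has residual capacity at most $4L$. Hence $R$ is a tight cut, with $h(R)\le h(S)$ and $\ell(R)\le4L$. We set exactly the variables in $R$ to true.

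Otherwise, draw a random path of an $s$–$\bar s$ flow of value $4L$. With probability at least $1/2$, it avoids both copies of every light arc leaving $S$. It yields two paths of the residual network, from $s$ to the members of a forbidden pair. One member is outside $S$. Guess it, harden its path, and repeat. By Observation 1, this happens at most $m$ times in a successful run. ∎

### 4.4 Proof of Theorem 2

**Terminals.** Apply Lemma 4 and delete $D_0$. Fix an optimal solution $(Z,D)$ of the remaining instance. Guess $W\cap Z$, delete it, and remove it from $Z$ and from the budget. Guess how the components of the solution partition the rest of $W$, and identify each class into one ineligible terminal.

We obtain terminals $t_1,\dots,t_q$, with $q=O(m^3)$, that lie in distinct components $V_1,\dots,V_q$ of $G-Z-D$. Every path between a given pair contains a terminal. Solutions of the new instance lift to the original one.

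**Chains.** Say that $z\in Z$ is *attached* to $i$ if $G[V_i\cup\{z\}]$ carries a $t_i$–$z$ flow of value $\rho$. While some $z$ is attached to distinct $i,j$ and has no chain for $\{i,j\}$, we do the following.

1. Guess $i$, $j$, and the index of $z$ in a fixed numbering of $Z$.
2. Apply Lemma 5 to $t_i,t_j$. Its hypothesis holds for $Y=Z\setminus\{z\}$. On success, $H$ avoids $D$, so $Z$ separates $t_i$ from $t_j$ in $H$, while $Z\setminus\{z\}$ does not.
3. Apply Lemma 6 to obtain a chain for $z$.
4. Raise the weight of every edge of $H$ to at least $\rho$.

Step 4 leaves $w(D)$ unchanged, but may create new attachments. There are at most $mq^2$ iterations, and we guess when to stop. Costs measured in the raised weights bound the original costs from above.

Suppose $z$ is attached to three terminals $i,j,l$. Then it is the only vertex common to their three chains, because
$$(V_i\cup V_j)\cap(V_i\cup V_l)\cap(V_j\cup V_l)=\emptyset.$$
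We delete every such $z$ and discard its chains. Each outlier with exactly two attachments keeps its chain. Let $m_1$ be the budget left after accounting for these two kinds of outliers.

For the analysis, enlarge $D$ to $D'$ as follows. Whenever a remaining $z\in Z$ is not attached to $i$, add a minimum $t_i$–$z$ cut of $G[V_i\cup\{z\}]$. Then $w(D')\le L+mq\rho$. Let $V_i'$ be the component of $t_i$ in $G-Z-D'$. Each added cut has weight less than $\rho$, so it avoids every sampled graph $H$. Consequently, in a chain for $z$ from $t_i$ to $t_j$, the vertices before $z$ lie in $V_i'$ and those after $z$ lie in $V_j'$.

**The formula.** For each $i$, take a copy of the split digraph. Regard its nodes as variables $(v^\pm,i)$, and its arcs as implications of the same kind and weight. Add the rigid unit clause $(t_i^-,i)$. For each given pair $\{u,v\}$, add the rigid clause $\neg(u^+,i)\vee\neg(v^+,i)$.

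For a chain $y_1,\dots,y_r$ from $t_i$ to $t_j$, remove the heavy implications of its vertices in copies $i$ and $j$. Introduce variables $\gamma_0,\dots,\gamma_r$, with rigid unit clauses $\gamma_0$ and $\neg\gamma_r$. For $1\le a\le r$, add the rigid clauses
$$\gamma_a\to\gamma_{a-1},$$
$$(y_a^-,i)\to\gamma_{a-1},\qquad\gamma_a\to(y_a^+,i),$$
$$(y_a^-,j)\to\neg\gamma_a,\qquad\neg\gamma_{a-1}\to(y_a^+,j).$$

**Claim 3.** *Let $L'=2(L+mq\rho)$. The formula has an $(m_1,L')$-assignment. Conversely, any $(m_1,M)$-assignment gives a solution of cost at most $M$ within the outlier budget.*

*Proof.* Set $(v^+,i)$ to true exactly when $v\in V_i'$. Set $(v^-,i)$ to true exactly when $v\in V_i'$, or when $v\in Z$ is joined to $V_i'$ by an edge outside $D'$. If a chain has its outlier at position $p$, set $\gamma_a$ to true exactly when $a<p$.

All rigid clauses hold. Each edge of $D'$ accounts for at most two violated light clauses, and there are no others. An outlier can violate a heavy clause only in a copy to which it is attached. These clauses were removed for outliers with two attachments. So at most $m_1$ heavy clauses are violated.

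Conversely, in any assignment satisfying the rigid clauses, each chain has a unique $p$ with $\gamma_{p-1}\ne\gamma_p$. Delete $y_p$. At every other position, the chain clauses imply the removed implications. Also delete the vertices and edges whose implications are violated. Every vertex $v$ still connected to $t_i$ then has $(v^+,i)$ true. Hence no terminal's component contains a given pair, and so no component does. ∎

**Solving the formula.** Lemma 7 needs a starting assignment. Give heavy clauses weight $L'/m$ and rigid clauses infinite weight. Consider the implication digraph, which has two arcs for each clause. The assignment of Claim 3 violates weight at most $2L'$. Hence each of its true literals $x$ can be separated from $\neg x$ by a directed cut of capacity at most $4L'$.

Compute such a cut for every literal $(t_i^-,i)$. For each chain, find a position $p$ for which both $\gamma_{p-1}$ and $\neg\gamma_p$ have such cuts. Remove the clauses of all these cuts. Their total weight is at most $4L'(q+2m)$.

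Now no variable $(t_i^-,i)$ or $\gamma_a$ shares a strong component with its negation. Indeed, for $a<p$, a path from $\gamma_a$ to $\neg\gamma_a$ would extend to one from $\gamma_{p-1}$ to $\neg\gamma_{p-1}$. For $a\ge p$, a path from $\neg\gamma_a$ to $\gamma_a$ would extend to one from $\neg\gamma_p$ to $\gamma_p$.

If the remaining formula were unsatisfiable, some strong component would be closed under negation. It would contain an arc from a negative literal to a positive one. Such an arc comes from a clause with no negative literal, and every such clause contains some $(t_i^-,i)$ or $\gamma_a$. This contradicts the preceding paragraph.

Solving 2-SAT therefore gives a $\big(4m(q+2m),\,4L'(q+2m)\big)$-assignment. By Lemma 7 and Claim 3, we obtain a solution within the outlier budget. Including $D_0$, its cost is at most
$$O(L\log n)+\mathrm{poly}(m)\cdot L\,\frac{\log n}{\log\log n}.$$
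The whole run succeeds with probability $2^{-2^{O(m)}}$.

If $\log\log n$ is at least the displayed polynomial in $m$, the cost is $O(L\log n)$. Otherwise, $n\le2^{2^{\mathrm{poly}(m)}}$. In that case we enumerate all outlier sets and apply the $O(\log n)$-approximation of [15] to each. ∎

## 5 Extensions

### 5.1 Two Clusters and Min UnCut

Correlation Clustering with at most two clusters includes Min UnCut, where all edges are negative. Introduce variables $v_0,v_1$ for each vertex, with the clause $v_0\vee v_1$. This clause is heavy if $v\in U$, and rigid otherwise. For each edge $uv$ and each pair of labels $a,b$ that violates it, add the light clause $\neg u_a\vee\neg v_b$ of weight $w(uv)$. Vertices with both variables false are outliers, and every other vertex takes a label whose variable is true.

Give heavy clauses weight $L/m$ and rigid clauses a prohibitive weight. The Min 2CNF Deletion algorithm of [2] returns an $\big(O(m\sqrt{\log n}),O(L\sqrt{\log n})\big)$-assignment. Lemma 7 restores the budget with probability $2^{-O(m\sqrt{\log n})}\ge2^{-O(m^2)}/n$. We obtain an $O(\sqrt{\log n})$-approximation in time $2^{O(m^2)}|\mathcal I|^{O(1)}$.

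### 5.2 Correlation Clustering on Complete Graphs

For complete unweighted graphs, the conclusion of Theorem 1 holds with running time $(m/\epsilon)^{O(m)}n^{O(1)}$. If $\mathsf{OPT}_0\le(1+\epsilon)\mathsf{OPT}$, no outlier is needed. Otherwise, we sample an outlier of an optimal solution and recurse.

Compute an outlier-free 3-approximation $\mathcal A$ [24]. Let $a$ be its cost, and let $a(v)$ count its disagreements at $v$. Then $\mathsf{OPT}_0-\mathsf{OPT}\ge\epsilon a/6$.

Consider reinserting an outlier $z\in Z$ into an optimal solution. If its cluster in $\mathcal A$ has fewer than $\sqrt a$ non-outliers, make $z$ a singleton. Otherwise, that cluster contains a non-outlier $y$ with at most $4\sqrt a$ disagreements in the two solutions together, and we put $z$ with $y$. Either choice creates at most $a(z)+4\sqrt a$ disagreements with non-outliers. Hence
$$\epsilon a/6\le\sum_{z\in Z}a(z)+4m\sqrt a+m^2.$$

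If $a\ge(60m/\epsilon)^2$, a vertex sampled proportionally to $a(v)$ lies in $Z$ with probability at least $\epsilon/24$. For smaller $a$, note that clusters without disagreements need no outliers, and that eligible vertices with $a(v)=0$ in the same cluster are interchangeable. This leaves at most $4a$ candidates, and we guess one.

## 6 Concluding Remarks

In time FPT in the number of outliers, Multiway Cut with outliers is as approximable as Multiway Cut itself. Multicut and Correlation Clustering retain their logarithmic guarantee.

Theorem 2 is weaker than Theorem 1 in two respects. It is not a black-box reduction, and its running time is doubly exponential in a polynomial of $m$. We leave open whether Multicut admits a reduction that loses only $1+\epsilon$. It would also be interesting to derandomize Theorem 1 and to reduce its overhead to $(m/\epsilon)^{O(m)}$.

## References

1. A. Agrawal, T. Inamdar, S. Saurabh, J. Xue. Clustering what matters: Optimal approximation for clustering with outliers. *JAIR*, 2023. arXiv:2212.00696.
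2. A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. *STOC*, 2005.
3. S. Baswana, K. Choudhary, L. Roditty. Fault-tolerant subgraph for single-source reachability: General and optimal. *SIAM J. Comput.*, 2018.
4. M. Bateni, M. Hajiaghayi, P. Klein, C. Mathieu. A polynomial-time approximation scheme for planar multiway cut. *SODA*, 2012.
5. N. Bousquet, J. Daligault, S. Thomassé. Multicut is FPT. *SIAM J. Comput.*, 2018.
6. J. Brakensiek, N. Huang, A. Potechin, U. Zwick. Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes. arXiv:2603.28700.
7. G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.
8. S. Chestnut, R. Zenklusen. Hardness and approximation for network flow interdiction. arXiv:1511.02486.
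9. R. Dabas, N. Gupta, T. Inamdar. FPT approximations for capacitated/fair clustering with outliers. arXiv:2305.01471.
10. E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.
11. E. Demaine, D. Emanuel, A. Fiat, N. Immorlica. Correlation clustering in general weighted graphs. *Theor. Comput. Sci.*, 2006.
12. Devvrit, R. Krishnaswamy, N. Rajaraman. Robust correlation clustering. *APPROX*, 2019.
13. P. G. Drange, F. Fomin, P. Golovach, D. Sagunov. Discounted cuts: A Stackelberg approach to network disruption. arXiv:2511.10804.
14. M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, K. Talwar. Vertex sparsifiers: New results from old techniques. *SIAM J. Comput.*, 2014.
15. N. Garg, V. Vazirani, M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 1996.
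16. E. J. Kim, S. Kratsch, M. Pilipczuk, M. Wahlström. Flow-augmentation I: Directed graphs. *J. ACM*, 2025.
17. E. J. Kim, T. Masařík, M. Pilipczuk, R. Sharma, M. Wahlström. On weighted graph separation problems and flow augmentation. *SIAM J. Discrete Math.*, 2024.
18. S. Kratsch, S. Li, D. Marx, M. Pilipczuk, M. Wahlström. Multi-budgeted directed cuts. arXiv:1810.06848.
19. S. Kratsch, M. Wahlström. Representative sets and irrelevant vertices: New tools for kernelization. *J. ACM*, 2020.
20. D. Marx. Parameterized graph separation problems. *Theor. Comput. Sci.*, 2006.
21. D. Marx, I. Razgon. Fixed-parameter tractability of multicut parameterized by the size of the cutset. *SIAM J. Comput.*, 2014.
22. J.-C. Picard, M. Queyranne. On the structure of all minimum cuts in a network and applications. *Math. Programming Study*, 1980.
23. M. Pilipczuk, M. Wahlström. Directed multicut is W[1]-hard, even for four terminal pairs. *SODA*, 2016.
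24. A. van Zuylen, D. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res.*, 2009.
25. Z. Zhang, H. Peng, L. Liu, J. Huang, X. Li, Q. Feng. A more efficient reduction from outlier-aware to outlier-free $k$-median. *AAAI*, 2026.
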